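\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\aplim}{ap\,lim}
\numberwithin{equation}{section}

\begin{document}

\title[Carleman linearization in the weak-forcing limit]
{Carleman Linearization in the Weak-Forcing Limit: Exact Worst-Case Rate and Domain of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A forcing term destroys the triangular structure of Carleman linearization. For an entire vector field on $\C^d$ with an equilibrium at the origin, we determine the worst-case exponential rate of the finite-section error as the forcing tends to zero. The result holds on every finite time range on which the unforced solution exists, and on $[0,\infty)$ in the basin of an exponentially stable equilibrium. The rate is found by following the linearized flow for part of the time and the nonlinear flow for the rest, starting from complex multiples of the initial state. In the stable case, the limiting domain of exponential convergence is the largest subset of the complex basin of attraction that is balanced and invariant under the linearized flow. This domain can be strictly smaller than the unforced one. We give a stable planar quadratic system whose finite-section approximations converge uniformly for all time, but diverge under arbitrarily small constant drifts.
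\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization \cite{Carleman} replaces a nonlinear dynamical system by an infinite linear system for the monomials of its state. Its finite sections serve as bilinear models in control \cite{Krener}, and as linear models in reachability analysis \cite{Boreale} and quantum algorithms \cite{Jennings,Liu}. In each use one needs to know for which initial states, over which time range and how fast they converge. We study this question for
\begin{equation}\label{system}
\frac{dx}{dt}=f(x)+p(t,x),\qquad x(0)=x_0\in\C^d .
\end{equation}
Throughout, $f$ is entire, $f(0)=0$ and $J=Df(0)$. The perturbation $p$ is continuous, and entire in $x$. It may be a constant drift, an external force or a control term.

Fix $0<T\le\infty$. Put $I_T=[0,T]$ for finite $T$ and $I_\infty=[0,\infty)$. \emph{Whenever $T=\infty$, we assume that all eigenvalues of $J$ have negative real part.} Let $\varphi_t$ be the flow of $f$. Let $D_T$ be the open set of all $z\in\C^d$ for which $\varphi_t(z)$ exists on $I_T$ and, if $T=\infty$, tends to zero. Thus $D_\infty$ is the complex basin of attraction, and we set $D_0=\C^d$. Define
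\begin{equation}\label{q.def}
q_T(z)=\inf\{q>0:\ \zeta z\in D_T\ \text{for all complex}\ |\zeta|\le 1/q\}.
\end{equation}

When $p=0$, the state matrix of the lifted system is block upper triangular. Explicit error bounds for this case are given in \cite{Amini,Boreale,Forets}. The finite-section approximation is then a Taylor polynomial in the amplitude of the initial state, so its convergence is decided by the nearest complex singularity in that amplitude; see Das, Pandita, Varetto and Wang \cite[Section 7]{Das}. In our notation, the error at order $N$ has exponential rate $q_T(x_0)^N$.

When $p(t,0)\ne0$, the triangular structure is lost, and the results known to us are sufficient conditions. For quadratic systems these include the condition $R<1$ of Liu et al.\ \cite{Liu}, its justification and extension to Lyapunov norms by Jennings et al.\ \cite{Jennings}, and the long-time and short-time estimates of Wang, Jia, Veerapaneni and Ding \cite{Wang}. Our starting point is the work of Chen, Motee and Sun \cite{CMS}. They computed the exact rate and time range for a triangular example. From experiments with $dx/dt=a(1-be^{ix})$, they conjectured that exponential convergence survives a small drift. They also pointed out that ordinary perturbation theory does not apply, because the perturbation is unbounded on the lifted space.

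\medskip

We show that convergence does survive, but on a domain that can be smaller, and we identify that domain. It is described by
\begin{equation}\label{Q.def}
Q_T(z)=\sup_{s\in I_T}\,q_{T-s}\big(e^{sJ}z\big)\ \ge\ q_T(z),
\end{equation}
where $\infty-s=\infty$. In words, the state follows the {\bf linearized} flow up to an arbitrary time $s$, and the {\bf nonlinear} flow afterwards. Write $x_{1,N}$ for the finite-section approximation of order $N$. Our main result is that, for every $x_0\in D_T$,
\begin{equation}\label{main.eq}
\lim_{\eps\downarrow0}\ \sup_{\|b\|_\infty\le\eps}\ \limsup_{N\to\infty}\ \sup_{t\in I_T}|x_{1,N}(t)-x(t)|^{1/N}=Q_T(x_0),
\end{equation}
where the first supremum runs over continuous forcing terms $p=b(t)$.

The upper bound holds for all small perturbations $p$, which confirms the conjecture of \cite{CMS} for sufficiently small drift, in any dimension (Theorem \ref{upper.thm}). The lower bound is attained by a generic smooth real input, along a set of amplitudes of density one. For almost every $x_0\in D_T$, one scalar input is enough if the linearization is controllable from it (Theorem \ref{lower.thm}).

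Since $Q_T$ can exceed $q_T$, the weak-forcing limit is singular. We exhibit a stable planar quadratic system with $q_\infty(x_0)=9/14$ and $Q_\infty(x_0)=8/7$, in which a \emph{constant} drift already produces the larger rate. In a second example the unforced approximation is exact for $N\ge2$, and yet $Q_\infty(x_0)=3$. So a convergence guarantee for the unforced system does not in general carry over to the forced one, however weak the forcing is.

\smallskip

This paper is organized as follows. Section \ref{carleman.sec} sets up the finite sections and derives an identity for their error. Section \ref{weak.sec} states the main results. Section \ref{case.sec} applies them to the systems of \cite{CMS} and presents the two examples. The main proofs are in Appendices \ref{upper.sec} and \ref{lower.sec}.

\section{Carleman Linearization with Forcing}\label{carleman.sec}

In this section, we isolate the part of the truncation error that is caused by the forcing.

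For a map $W$ holomorphic near the origin, let $W^{[n]}$ be its homogeneous Taylor term of degree $n$, and set
\[
P_NW=\sum_{n=0}^NW^{[n]},\qquad L_tW(z)=DW(z)\big(f(z)+p(t,z)\big).
\]
Write $L_tz^\alpha=\sum_\beta A_{\alpha\beta}(t)z^\beta$. The {\bf finite-section approximation} of order $N\ge1$ is
\begin{equation}\label{section.def}
\frac{dx_{\alpha,N}}{dt}=\sum_{|\beta|\le N}A_{\alpha\beta}(t)\,x_{\beta,N},\qquad x_{\alpha,N}(0)=x_0^\alpha,\qquad |\alpha|\le N.
\end{equation}
The component with $\alpha=0$ is the constant one. The components with $|\alpha|=1$ form the output $x_{1,N}(t)\in\C^d$. The formulation by Kronecker powers has the same output. We measure the error and its {\bf rate} by
\[
E_N(p)=\sup_{t\in I_T}|x_{1,N}(t)-x(t)|,\qquad \Gamma(p)=\limsup_{N\to\infty}E_N(p)^{1/N}.
\]

Let $\ell_t$ be the linear functional on polynomials of degree at most $N$ with $\ell_t(z^\alpha)=x_{\alpha,N}(t)$. It acts componentwise on vector-valued polynomials. Then \eqref{section.def} reads
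\begin{equation}\label{functional.eq}
\frac{d}{dt}\ell_t(W)=\ell_t(P_NL_tW),\qquad \ell_0(W)=W(x_0).
\end{equation}
Denote by $\Phi_{t,s}$ the flow of \eqref{system} from time $s$ to time $t$. The following is a form of Duhamel's formula.

\begin{lemma}\label{identity.lem}
Fix $t$, and suppose that $\Phi_{t,s}$ is defined near the origin for all $0\le s\le t$. Put $S_s(z)=(D\Phi_{t,s})^{[N]}(z)\,p(s,0)$. Then
\begin{equation}\label{identity.eq}
x_{1,N}(t)=(P_N\Phi_{t,0})(x_0)-R_N(t),\qquad R_N(t)=\int_0^t\ell_s(S_s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
We have $-\partial_s\Phi_{t,s}=L_s\Phi_{t,s}$. The only part of $L_s$ that lowers the degree comes from $p(s,0)$, and it lowers the degree by one. Hence $V_s=P_N\Phi_{t,s}$ satisfies $-\partial_sV_s=P_NL_sV_s+S_s$. By \eqref{functional.eq}, $\frac{d}{ds}\ell_s(V_s)=-\ell_s(S_s)$. Integrate over $[0,t]$ and use $V_t(z)=z$.
\end{proof}

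For $p=0$ the term $R_N$ vanishes. The next proposition is the Cauchy--Hadamard description of that case, cf.\ \cite{Das}. We include a proof since we need this precise form.

\begin{proposition}\label{unforced.prop}
For every $z\in\C^d$,
\begin{equation}\label{hadamard.eq}
\limsup_{N\to\infty}\ \sup_{t\in I_T}\big|\varphi_t^{[N]}(z)\big|^{1/N}=q_T(z).
\end{equation}
If $x_0\in D_T$, then $\Gamma(0)=q_T(x_0)$.
\end{proposition}

\begin{proof}
If $r<1/q_T(z)$, then $\varphi_t(\zeta z)$ is bounded for $t\in I_T$ and $|\zeta|\le r$ (Lemma \ref{persist.lem}). Cauchy's estimate gives ``$\le$'' in \eqref{hadamard.eq}.

Conversely, suppose that the left side is less than $1/r$. Then $y(t,\zeta)=\sum_N\zeta^N\varphi_t^{[N]}(z)$ is bounded and continuous for $t\in I_T$ and $|\zeta|\le r$. It satisfies $y(t,\zeta)=\zeta z+\int_0^tf(y(s,\zeta))\,ds$ for small $\zeta$, hence for $|\zeta|<r$ by the identity theorem. If $T=\infty$, then $y(t,\zeta)\to0$ for small $\zeta$, hence for $|\zeta|<r$ by Vitali's theorem. Thus $q_T(z)\le1/r$.

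Finally, $x_{1,N}(t)=(P_N\varphi_t)(x_0)$ when $p=0$. Summing the Taylor terms gives $\Gamma(0)\le q_T(x_0)$. The reverse inequality holds because consecutive errors differ by $\varphi_t^{[N]}(x_0)$.
\end{proof}

Lemma \ref{identity.lem} explains the definition of $Q_T$. The polynomial $S_s$ is homogeneous of degree $N$, so it is evaluated by the \emph{last} block of the finite section. Without forcing, that block does not see the nonlinearity. Indeed, \eqref{functional.eq} gives
\begin{equation}\label{top.eq}
\ell_s(W)=W(e^{sJ}x_0)\qquad\text{if $p=0$ and $W$ is homogeneous of degree $N$.}
\end{equation}
A weak force therefore evaluates Taylor terms of the nonlinear flow along the linearized trajectory.

\section{Finite-section Approximation under Weak Forcing}\label{weak.sec}

In this section, we state the upper and lower bounds behind \eqref{main.eq}. Put
\[
\|p\|_R=\sup\{|p(t,z)|:\ t\in I_T,\ |z|\le R\}.
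\]

\begin{theorem}\label{upper.thm}
Let $x_0\in D_T$ and $q>Q_T(x_0)$. There exist $R,\eps_0,C>0$, depending on $f,T,x_0$ and $q$, such that whenever $\|p\|_R\le\eps_0$, the solution of \eqref{system} exists on $I_T$ and
\[
E_N(p)\le Cq^N\qquad\text{for all }N\ge1 .
\]
\end{theorem}

The proof is in Appendix \ref{upper.sec}. For the converse we consider a family $\eps p$ with real $\eps$. We write $\aplim_{\eps\to0}\Gamma(\eps p)=Q$ if, for every $\delta>0$, the set $\{\eps:|\Gamma(\eps p)-Q|>\delta\}$ has Lebesgue density zero at $\eps=0$. The next result reduces sharpness to the first-order term in $\eps$.

\begin{proposition}\label{test.prop}
Let $x_0\in D_T$, let $\|p\|_R<\infty$ for every $R$, and put
\begin{equation}\label{Lambda.def}
\Lambda_N(t)=\int_0^t(D\varphi_{t-s})^{[N]}(e^{sJ}x_0)\,p(s,0)\,ds .
\end{equation}
Suppose that
\[
q_T(x_0)=Q_T(x_0)\qquad\text{or}\qquad\limsup_{N\to\infty}\ \sup_{t\in I_T}|\Lambda_N(t)|^{1/N}\ge Q_T(x_0).
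\]
Then $\aplim_{\eps\to0}\Gamma(\eps p)=Q_T(x_0)$.
\end{proposition}

Now consider the control-affine system
\begin{equation}\label{control.eq}
\frac{dx}{dt}=f(x)+\eps\,G(x)u(t),
\end{equation}
where $G$ is an entire $d\times m$ matrix function, and put $B=G(0)$. Let $\mathcal U$ be the Fr\'echet space of smooth functions $u:I_T\to\R^m$ that are bounded together with each of their derivatives.

\begin{theorem}\label{lower.thm}
Let $x_0\in D_T$, and assume one of the following.
\begin{itemize}
\item[(i)] The matrix $B$ has rank $d$.
\item[(ii)] The matrix $[B,JB,\ldots,J^{d-1}B]$ has rank $d$, and $x_0$ lies outside a pluripolar set that depends only on $f,B$ and $T$.
\end{itemize}
Then for every $u$ in a residual subset of $\mathcal U$, which may depend on $x_0$,
\[
\aplim_{\eps\to0}\Gamma(\eps Gu)=Q_T(x_0).
\]
\end{theorem}

A pluripolar set has measure zero in $\C^d$ and meets $\R^d$ in a set of measure zero, so (ii) also covers almost every real initial state in $D_T$. Proposition \ref{test.prop} and Theorem \ref{lower.thm} are proved in Appendix \ref{lower.sec}.

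\begin{corollary}\label{domain.cor}
Formula \eqref{main.eq} holds for every $x_0\in D_T$. In particular:
\begin{itemize}
\item[(a)] The finite-section approximations converge exponentially on $I_T$, at a rate less than one that is common to all sufficiently small forcing terms, if and only if $Q_T(x_0)<1$.
\item[(b)] If $Q_T(x_0)>1$, there are arbitrarily small smooth real forcing terms $b$ for which $E_N(b)$ is unbounded.
\item[(c)] The set $\{Q_\infty<1\}$ is the largest subset of $D_\infty$ that is mapped into itself by $z\mapsto\zeta e^{sJ}z$ for all $|\zeta|\le1$ and $s\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{upper.thm}, together with Theorem \ref{lower.thm}(i) for $G$ equal to the identity, gives \eqref{main.eq}, (a) and (b). For (c), the set $\{\zeta e^{sJ}z:|\zeta|\le1,\ s\ge0\}$ is compact and $D_\infty$ is open. So the former lies in the latter exactly when $Q_\infty(z)<1$.
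\end{proof}

\begin{remark}\label{nogap.rem}
In some cases $Q_T=q_T$, and weak forcing costs nothing in the limit. This is immediate from \eqref{Q.def} if $J=\lambda I$ with $\Re\lambda\le0$. It also holds if $f$ commutes with its linear part, as in Poincar\'e--Dulac normal form, since then $e^{sJ}D_\sigma=D_\sigma$. Finally, suppose that $x_0\ge0$ and that all Taylor coefficients of $f$ are real, and nonnegative except possibly on the diagonal of $J$. Then $\varphi_{s+\sigma}^{[N]}(x_0)\ge\varphi_\sigma^{[N]}(e^{sJ}x_0)\ge0$ componentwise, and \eqref{hadamard.eq} gives $Q_T(x_0)=q_T(x_0)$. So the gap does not occur in systems of majorant type.
\end{remark}

\begin{remark}
The loss comes from the truncation rule, and the familiar device of adding a constant state avoids it. Consider $dx/dt=f(x)+\xi p(t,x)$, $d\xi/dt=0$ with $\xi(0)=1$, and truncate by total degree in $(x,\xi)$. The output is the Taylor polynomial in $\zeta$, evaluated at $\zeta=1$, of the solution with initial state $\zeta x_0$ and perturbation $\zeta p$. By Lemma \ref{persist.lem} and Cauchy's estimate, its error is $O(q^N)$ for every $q>q_T(x_0)$ once $p$ is small enough.
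\end{remark}

\begin{remark}
Our results concern the limit of small forcing, and they do not give the exact domain at a fixed amplitude. Theorem \ref{upper.thm} applies to constant drifts. For those, however, we identify the limiting rate only when the hypothesis of Proposition \ref{test.prop} holds.
\end{remark}

\section{A Case Study}\label{case.sec}

In this section, we compute $q_T$ and $Q_T$ for the systems studied in \cite{CMS} and for a family of quadratic systems that extends one of them.

Consider first
\[
\frac{dx}{dt}=a(1-be^{ix}),\qquad |a|=1.
\]
Take $f(x)=a(1-e^{ix})$ and $p=(1-b)ae^{ix}$, so that $J=-ia$. The flow satisfies
\[
e^{-i\varphi_t(z)}=1+(e^{-iz}-1)e^{-iat},
\]
and it blows up when the right side vanishes. Hence, for finite $T$ and with the principal logarithm,
\[
q_T(x_0)=\frac{|x_0|}{\rho_T},\qquad \rho_T=\inf_{0<t\le T}\big|\ln(1-e^{iat})\big| .
\]
If $\Im a\le0$, then $Q_T=q_T$ by Remark \ref{nogap.rem}. The same is true for $a=i$, because $e^{T-\sigma}/|\ln(1-e^{-\sigma})|$ increases with $\sigma$.

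In these cases the answer is as follows. If $|x_0|<\rho_T$, there is exponential convergence on $[0,T]$ for all $b$ close enough to $1$. If $|x_0|>\rho_T$ and $x_0\in D_T$, there is divergence for a set of real $b$ of density one at $b=1$. For the values $T=1/2$ and $a=-i,1,i$ used in the experiments of \cite{CMS}, the radii are $\rho_T\approx3.17,\ 1.50,\ 0.93$. For $a=-i$ the basin is the strip $|\Re z|<\pi$, so the same statement holds on $[0,\infty)$ with radius $\pi$.

\medskip

Next let $k\in\C^d$ and
\begin{equation}\label{projective.eq}
f(z)=Jz+(k^{\mathsf T}z)z,\qquad c(t)=\int_0^tk^{\mathsf T}e^{sJ}x_0\,ds .
\end{equation}
Direct differentiation shows that
\[
\varphi_\sigma(\zeta e^{sJ}x_0)=\frac{\zeta e^{(s+\sigma)J}x_0}{1-\zeta\,(c(s+\sigma)-c(s))}.
\]
By \eqref{hadamard.eq},
\begin{equation}\label{diameter.eq}
q_T(x_0)=\sup_{t\in I_T}|c(t)|,\qquad Q_T(x_0)=\sup_{s,t\in I_T}|c(t)-c(s)| .
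\end{equation}
Thus weak forcing replaces the {\bf radius} of the curve $c$ about its starting point by its {\bf diameter}.

This family contains the Carleman--Fourier example of \cite{CMS}. Add a weak negative frequency to that example:
\[
\frac{dx}{dt}=a(1-e^{ix})+\eps u(t)e^{-ix}.
\]
Then $w=e^{ix}$ satisfies $dw/dt=iaw-iaw^2+i\eps u(t)$. The Fourier modes $e^{inx}$ with $1\le n\le N$ give exactly the finite section \eqref{section.def} for $w$, and $c(t)=e^{ix_0}(1-e^{iat})$. The unforced rate found in \cite{CMS} and the worst-case rate under weak forcing are, respectively,
\[
e^{-\Im x_0}\sup_{t\in I_T}|e^{iat}-1|\qquad\text{and}\qquad e^{-\Im x_0}\sup_{s,t\in I_T}|e^{iat}-e^{ias}| .
\]
They agree when $\Im a\ge0$, but they can differ when $\Im a<0$. For $a=e^{i\phi}$ and $T=L/|\sin\phi|$, their ratio tends to $2e^L/(1+e^L)$ as $\phi\uparrow0$.

\subsection{Comparison between the forced and unforced linearizations}

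The gap can be realized by a constant drift. Consider the real system
\begin{equation}\label{planar.eq}
\frac{dy_1}{dt}=-y_1+y_1(y_1+y_2)+\eps,\qquad
\frac{dy_2}{dt}=-2y_2+y_2(y_1+y_2),
\end{equation}
with initial state $x_0=(-4,7)$. For $\eps=0$ it has the form \eqref{projective.eq}, with
\[
c(t)=3v-\tfrac72v^2=\tfrac9{14}-\tfrac72\big(v-\tfrac37\big)^2,\qquad v=1-e^{-t}.
\]
The function $c$ rises to $9/14$ and then decreases to $-1/2$. So $q_\infty(x_0)=9/14$ and $Q_\infty(x_0)=8/7$. Moreover, $Q_T(x_0)$ crosses one at
\[
T^*=\ln\frac{7}{4-\sqrt{14}}\approx3.30 .
\]

For $p=(1,0)$, the second component of \eqref{Lambda.def} is
\[
7Ne^{-2t}\int_0^t\big(1-e^{-(t-s)}\big)\big(c(t)-c(s)\big)^{N-1}ds .
\]
For odd $N$ the integrand is nonnegative, so along odd $N$ the $N$-th root of this expression tends to $\max_{s\le t}|c(t)-c(s)|$. Hence Proposition \ref{test.prop} applies for every $T\le\infty$, and we obtain three conclusions.
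\begin{itemize}
\item For $\eps=0$, the approximations converge uniformly on $[0,\infty)$ at rate $9/14$.
\item For $T<T^*$, they converge exponentially on $[0,T]$ for all sufficiently small $\eps$.
\item For $T>T^*$, the error on $[0,T]$ is unbounded in $N$ for a set of $\eps$ of density one at zero, although the solution of \eqref{planar.eq} stays close to the unforced one for all time.
\end{itemize}

\medskip

In \eqref{diameter.eq} we always have $Q_T\le2q_T$. No such bound holds in general. Put $H(y)=y_3-y_1^2+y_1y_2$ and
\[
f(y)=\big(-y_1,\ -2y_2,\ -3y_3+y_1^2,\ -y_4+H(y)y_4^2\big),\qquad x_0=(1,1,0,1024).
\]
Along solutions $dH/dt=-3H$, and so
\[
y_4(t)=\frac{y_4(0)e^{-t}}{1-\frac14y_4(0)H(y(0))(1-e^{-4t})}.
\]
Since $H(\zeta x_0)=0$, the map $\zeta\mapsto\varphi_t(\zeta x_0)$ is a polynomial of degree at most two. Hence the unforced approximation is exact for $N\ge2$, and $q_\infty(x_0)=0$. At the point $\zeta e^{sJ}x_0$, however, $\frac14y_4H=-256\,\zeta^3(e^{-3s}-e^{-4s})$. The maximum of $e^{-3s}-e^{-4s}$ is $27/256$, so $Q_\infty(x_0)=3$.

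\appendix

\section{Proof of Theorem \ref{upper.thm}}\label{upper.sec}

In this appendix, we bound the two parts of the error in \eqref{identity.eq}. The idea is to estimate the truncated evolution on a very small copy of a neighborhood of the linearized trajectory, where the system is almost linear. The bound is then transferred back by homogeneity. Rescaling of the Carleman variables is standard \cite{Jennings,Liu}. Here the scale depends on neither $N$ nor $t$, while the neighborhood moves with time.

Rates do not depend on the norm on $\C^d$. If $T=\infty$, we use a Hermitian norm with $\Re\langle Jz,z\rangle\le-3\beta|z|^2$ for some $\beta>0$. If $T<\infty$, we put $\beta=1$. Let $\B$ be the closed unit ball, and write $\|W\|_K=\sup_K|W|$.

\begin{lemma}\label{persist.lem}
If $T<\infty$, let $\mathcal K$ be a compact subset of the relatively open set $\{(s,z):s\in I_T,\ z\in D_{T-s}\}$. If $T=\infty$, let $\mathcal K=I_\infty\times K$ with $K\subset D_\infty$ compact. Then there exist $R,\eps_0,M>0$ such that, if $\|p\|_R\le\eps_0$, the flow $\Phi_{t,s}(z)$ exists for all $(s,z)\in\mathcal K$ and $s\le t\in I_T$, and
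\[
|\Phi_{t,s}(z)|\le M,\qquad \|D\Phi_{t,s}(z)\|\le Me^{-\beta(t-s)} .
\]
It is holomorphic in $z$, and in any parameter on which $p$ depends holomorphically.
\end{lemma}

\begin{proof}
For finite $T$ this follows from continuous dependence and compactness, and the exponential factor is absorbed in $M$.

For $T=\infty$, choose $\delta>0$ such that $\Re\langle Df(z)w,w\rangle\le-2\beta|w|^2$ for $z\in\delta\B$. For small $p$, the ball $\delta\B$ is forward invariant under \eqref{system}, and on it $\Re\langle D(f+p)w,w\rangle\le-\beta|w|^2$. The unforced flow takes $K$ into $\frac\delta2\B$ in a fixed time. Apply the finite-time statement on an interval of that length, and the contraction in $\delta\B$ afterwards.
\end{proof}

Let $x_0\in D_T$ and $q>q_T(x_0)$. We claim that, for all sufficiently small $p$,
\begin{equation}\label{tail.eq}
\sup_{t\in I_T}\big|x(t)-(P_N\Phi_{t,0})(x_0)\big|\le Cq^N .
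\end{equation}
Indeed, choose $r$ with $1/q<r<1/q_T(x_0)$, and with $r>1$ if $q_T(x_0)<1$. Lemma \ref{persist.lem} and Cauchy's estimate give $|\Phi_{t,0}^{[n]}(x_0)|\le Mr^{-n}$. If $r>1$, sum these bounds over $n>N$. Otherwise sum them over $n\le N$ and use the boundedness of $x(t)$.

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Choose $r$ with $1/q<r<1/Q_T(x_0)$. By \eqref{identity.eq} and \eqref{tail.eq}, it suffices to show that $|R_N(t)|\le Cr^{-N}$.

\smallskip\noindent\emph{Step 1: moving neighborhoods.}
Put $\mu=\|J\|+1$ if $T<\infty$, and $\mu=0$ if $T=\infty$. For $0<\gamma\le\beta$ and $\eta>0$, define
\[
K_s=\{\zeta e^{\gamma s}e^{sJ}x_0:\ |\zeta|\le1\}+\eta e^{\mu s}\B,\qquad s\in I_T .
\]
These sets are convex, balanced and uniformly bounded. They contain $\eta\B$, and $x_0\in K_0$. Moreover,
\begin{equation}\label{nested.eq}
e^{(s'-s)J}K_s\subset e^{-\gamma(s'-s)}K_{s'}\qquad\text{for }s\le s' .
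\end{equation}

By the choice of $r$, we have $\zeta e^{sJ}x_0\in D_{T-s}$ whenever $|\zeta|\le r$. Also $e^{\gamma s}e^{sJ}x_0\to e^{sJ}x_0$ uniformly on $I_T$ as $\gamma\to0$. We can therefore fix $\gamma$ and $\eta$ so small that $\{(s,z):z\in rK_s\}$ lies in a set $\mathcal K$ as in Lemma \ref{persist.lem}. Take $R,\eps_0,M$ from that lemma, and enlarge $R$ so that $K_s\subset R\B$ for all $s$. Cauchy's estimate gives
\begin{equation}\label{source.eq}
\int_0^t\|S_s\|_{K_s}\,ds\le\int_0^tM\eps_0e^{-\beta(t-s)}r^{-N}ds\le\frac{M\eps_0}{\beta}\,r^{-N}.
\end{equation}

\smallskip\noindent\emph{Step 2: a backward equation.}
Fix $t\in I_T$. Let $W_s$ be the vector-valued polynomial of degree at most $N$ that solves
\[
-\partial_sW_s=P_NL_sW_s+S_s,\qquad W_t=0 .
\]
By \eqref{functional.eq}, $\frac d{ds}\ell_s(W_s)=-\ell_s(S_s)$, and so $R_N(t)=W_0(x_0)$. Put
\[
F_s(z)=f(z)-Jz+p(s,z),\qquad Z_s=P_N(DW_s\,F_s)+S_s .
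\]
Integration along the linearized flow gives
\begin{equation}\label{duhamel.eq}
W_s(z)=\int_s^tZ_{s'}\big(e^{(s'-s)J}z\big)\,ds' .
\end{equation}
For a parameter $0<\theta\le1/2$ and $0\le n\le N$, define
\[
a_n(s)=\theta^{n-N}\big\|W_s^{[n]}\big\|_{K_s},\qquad g_n(s)=\theta^{n-N}\big\|Z_s^{[n]}\big\|_{K_s}.
\]
By \eqref{nested.eq} and \eqref{duhamel.eq}, $a_n(s)\le\int_s^te^{-\gamma n(s'-s)}g_n(s')\,ds'$. Consequently
\begin{equation}\label{an.eq}
a_n(0)\le\int_0^tg_n(s)\,ds\qquad\text{and}\qquad\gamma n\int_0^ta_n(s)\,ds\le\int_0^tg_n(s)\,ds .
\end{equation}

\smallskip\noindent\emph{Step 3: the coupling between degrees is weak.}
Let $V$ be a homogeneous polynomial of degree $n\ge1$. If $z,w\in K_s$ and $|\zeta|=1/n$, then $z+\zeta w\in(1+1/n)K_s$. Cauchy's estimate gives $|DV(z)w|\le en\|V\|_{K_s}$. Since $\eta\B\subset K_s$,
\[
|DV(z)w|\le\frac{en}{\eta}\,|w|\,\|V\|_{K_s}\qquad\text{for }z\in K_s,\ w\in\C^d .
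\]
With $M_f=\|f\|_{R\B}$, we have $\|F_s^{[j]}\|_{K_s}\le\eps_0$ for $j=0,1$, and $\|F_s^{[j]}\|_{K_s}\le\eps_0+M_f$ for $j\ge2$. The product $DW_s^{[n]}F_s^{[j]}$ has degree $n+j-1$, and $S_s$ has degree $N$. Therefore
\begin{equation}\label{gn.eq}
\sum_{n=0}^Ng_n(s)\le\kappa\sum_{n=0}^Nn\,a_n(s)+\|S_s\|_{K_s},\qquad\kappa=\frac{2e}{\eta}\Big(\frac{\eps_0}{\theta}+M_f\theta\Big).
\end{equation}
Choose first $\theta$, and then decrease $\eps_0$, so that $\kappa\le\gamma/2$.

Set $\mathcal G=\sum_n\int_0^tg_n(s)\,ds$. Integrating \eqref{gn.eq} and using \eqref{an.eq} yields $\mathcal G\le\frac12\mathcal G+\int_0^t\|S_s\|_{K_s}ds$. Since $x_0\in K_0$ and $\theta^{n-N}\ge1$, we conclude from \eqref{an.eq} and \eqref{source.eq} that
\[
|R_N(t)|=|W_0(x_0)|\le\sum_{n=0}^Na_n(0)\le\mathcal G\le\frac{2M\eps_0}{\beta}\,r^{-N}.
\]
None of the constants depends on $N$ or $t$.
\end{proof}

\section{Proofs of Proposition \ref{test.prop} and Theorem \ref{lower.thm}}\label{lower.sec}

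In this appendix, we first show that a large first-order term cannot be cancelled by higher-order terms, except for few amplitudes. We then construct inputs for which that term is large. We begin with a classical estimate of Cartan type.

\begin{lemma}\label{cartan.lem}
There is an absolute constant $C_*$ with the following property. If $h$ is holomorphic in the unit disc, $|h|\le1$, and $m_h=\max(|h(0)|,|h'(0)|)>0$, then
\[
\int_{-1/2}^{1/2}\ln\frac1{|h(w)|}\,dw\le C_*\ln\frac4{m_h} .
\]
\end{lemma}

\begin{proof}
By Cauchy's estimates, there is $w_0$ with $|w_0|=1/4$ and $|h(w_0)|\ge m_h/4$. The Blaschke factorization writes $\ln(1/|h|)$ as the sum of a nonnegative harmonic function and the Green functions $\ln|(1-\bar w_jw)/(w-w_j)|$, where the $w_j$ are the zeros of $h$. It suffices to show that $\int_{-1/2}^{1/2}U\le C_*U(w_0)$ for each summand $U$.

For the harmonic term, and for $|w_j|\ge3/4$, this is Harnack's inequality in the disc $|w|<3/4$. For $|w_j|<3/4$, the integral is bounded above and $U(w_0)$ is bounded below by positive absolute constants.
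\end{proof}

\begin{proof}[Proof of Proposition \ref{test.prop}]
Write $Q=Q_T(x_0)$. Theorem \ref{upper.thm} gives $\limsup_{\eps\to0}\Gamma(\eps p)\le Q$, so we may assume that $Q>0$.

Let $e_N(t,\eps)=x(t)-x_{1,N}(t)$ for the perturbation $\eps p$. This is holomorphic in $\eps$ on a disc that does not depend on $N$ or $t$. We claim that
\begin{equation}\label{jet.eq}
\limsup_{N\to\infty}\ \sup_{t\in I_T}\ \max\big(|e_N(t,0)|,\,|\partial_\eps e_N(t,0)|\big)^{1/N}\ge Q .
\end{equation}
If $q_T(x_0)=Q$, this follows from Proposition \ref{unforced.prop}. Otherwise pick $q_T(x_0)<q'<Q$. By \eqref{identity.eq} and \eqref{top.eq}, the derivative of $R_N(t)$ at $\eps=0$ is $\Lambda_N(t)$. By \eqref{tail.eq} for complex $\eps$ and Cauchy's estimate, the derivative of the remaining part of $e_N$ is $O(q'^N)$, uniformly in $t$. The hypothesis on $\Lambda_N$ now gives \eqref{jet.eq}.

Fix $0<q<q_-<Q<q_+$. By Theorem \ref{upper.thm}, there are $\eps_1>0$ and $C\ge1$ such that $|e_N(t,\eps)|\le Cq_+^N$ for all complex $|\eps|\le\eps_1$. Let $0<a\le\eps_1$. By \eqref{jet.eq}, for infinitely many $N$ there are a time $t_N$ and a unit vector $\xi_N$ such that
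\[
h_N(w)=\frac{\langle e_N(t_N,aw),\xi_N\rangle}{Cq_+^N}
\]
satisfies $|h_N|\le1$ and $m_{h_N}\ge\min(1,a)\,C^{-1}(q_-/q_+)^N$.

Let $A_N$ be the set of $w\in(-\frac12,\frac12)$ with $E_N(awp)\le q^N$. On $A_N$ we have $\ln(1/|h_N|)\ge N\ln(q_+/q)$. Along our subsequence, Lemma \ref{cartan.lem} therefore gives
\[
|A_N|\le C_*\frac{\ln(q_+/q_-)}{\ln(q_+/q)}+o(1).
\]
If $\Gamma(awp)<q$, then $w\in A_N$ for all large $N$. By Fatou's lemma,
\[
\frac1a\,\big|\{\eps\in(-\tfrac a2,\tfrac a2):\ \Gamma(\eps p)<q\}\big|\le C_*\frac{\ln(q_+/q_-)}{\ln(q_+/q)}\qquad\text{for }0<a\le\eps_1 .
\]
Let $a\to0$, and then let $q_\pm\to Q$. It follows that $\{\eps:\Gamma(\eps p)<q\}$ has density zero at the origin for every $q<Q$.
\end{proof}

We turn to Theorem \ref{lower.thm}. Define
\[
M_N(z)=\sup_{s,\sigma\ge0,\ s+\sigma\in I_T}\big\|(D\varphi_\sigma)^{[N]}(e^{sJ}z)B\big\|,\qquad\nu(z)=\limsup_{N\to\infty}M_N(z)^{1/N}.
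\]
For $z$ in a fixed small ball, $D\varphi_\sigma(e^{sJ}z)$ and each of its derivatives in $(s,\sigma)$ are bounded uniformly in $s,\sigma\in I_T$. By Cauchy's estimate and homogeneity, every bounded set of points $z$ therefore admits constants $C_0,C_1,\ldots$ with
\begin{equation}\label{crude.eq}
\big\|\partial_s^i\partial_\sigma^j(D\varphi_\sigma)^{[N]}(e^{sJ}z)\big\|\le C_kC_0^N\qquad\text{for }i+j\le k,\ k,N\ge1 .
\end{equation}
What matters is that the base $C_0$ does not depend on $k$.

\begin{lemma}\label{growth.lem}
Under either assumption of Theorem \ref{lower.thm}, $\nu(x_0)\ge Q_T(x_0)$.
\end{lemma}

\begin{proof}
In case (i), $B$ has a right inverse, and Euler's identity gives
\[
(N+1)\varphi_\sigma^{[N+1]}(v)=(D\varphi_\sigma)^{[N]}(v)\,v .
\]
Apply \eqref{hadamard.eq} with $v=e^{sJ}x_0$ and time range $T-s$, for each $s$.

In case (ii) we use the following facts from pluripotential theory; see \cite{BT,Klimek}. Let $\psi_N$ be plurisubharmonic and locally uniformly bounded above, let $\psi=\limsup_N\psi_N$, and let $\psi^*$ be its upper semicontinuous regularization. Then $\{\psi<\psi^*\}$ is pluripolar. Also, by Hartogs' lemma, if $\psi^*(x_0)<c$, then $\psi_N\le c$ on a fixed neighborhood of $x_0$ for all large $N$.

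By \eqref{crude.eq}, these facts apply to $\psi_N=N^{-1}\ln M_N$. The exceptional set in (ii) is $\{\psi<\psi^*\}$. Let $x_0\ne0$ lie outside it, and let $r<1/\nu(x_0)$. Then $M_N\le Cr^{-N}$ on an open ball $U$ centered at $x_0$. Fix $0\le s<T$ and put $v=e^{sJ}x_0$. We must show that $q_{T-s}(v)\le1/r$.

\smallskip\noindent\emph{Step 1: continuation in the input directions.}
Let $\Omega$ be the union of $\{\zeta e^{sJ}z:|\zeta|<r,\ z\in U\}$ and a sufficiently small open ball about the origin. This set is open and balanced. Recall the interpolation inequality
\[
\|y\|_{C^j}\le C\|y\|_{C^0}^{1-j/k}\|y\|_{C^k}^{j/k}
\]
on the interval $I_{T-s}$. Combine it with \eqref{crude.eq} and take $k$ large. This shows that every $\sigma$-derivative of $(D\varphi_\sigma)^{[N]}(e^{sJ}z)B$ is $O(r'^{-N})$ for each $r'<r$, uniformly in $z\in U$ and $\sigma\in I_{T-s}$.

Call an entire vector field $X$ \emph{admissible} if the germ $D\varphi_\sigma(z)X(z)$ extends holomorphically in $z$ to $\Omega$, smoothly in $\sigma\in I_{T-s}$, with each $\sigma$-derivative bounded on $I_{T-s}\times K$ for every compact $K\subset\Omega$. Summing the Taylor series shows that the columns of $B$, viewed as constant vector fields, are admissible.

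\smallskip\noindent\emph{Step 2: brackets.}
Put $X'=DX\,f-Df\,X$. From $\partial_\sigma\varphi_\sigma=D\varphi_\sigma\,f$ we obtain
\[
D\varphi_\sigma\,X'=D(D\varphi_\sigma\,X)\,f-\partial_\sigma(D\varphi_\sigma\,X).
\]
So $X'$ is admissible whenever $X$ is. Moreover, $X'(0)=-JX(0)$. By the rank condition, there is an entire $d\times d$ matrix function $\mathbf X$ with admissible columns and $\det\mathbf X(0)\ne0$.

\smallskip\noindent\emph{Step 3: no blow-up.}
Choose $\rho<r$, arbitrarily close to $r$, such that $\det\mathbf X(\zeta v)\ne0$ for $|\zeta|=\rho$. Let $\Sigma$ be the set of $\sigma\in I_{T-s}$ for which the disc $\{\zeta v:|\zeta|\le\rho\}$ lies in $D_\sigma$. It is a relatively open interval that contains $0$.

For $\sigma\in\Sigma$, the identity theorem shows that $D\varphi_\sigma(\zeta v)\mathbf X(\zeta v)$ agrees on the disc with its admissible extension. Hence $D\varphi_\sigma(\zeta v)$ is bounded on the circle $|\zeta|=\rho$, uniformly in $\sigma\in\Sigma$. By the maximum principle it is bounded on the whole disc. Integrating in $\zeta$ from $\varphi_\sigma(0)=0$ shows that $\varphi_\sigma(\zeta v)$ is bounded too.

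This bound makes $\Sigma$ closed, so $\Sigma=I_{T-s}$. If $T=\infty$, Vitali's theorem also gives $\varphi_\sigma(\zeta v)\to0$ for $|\zeta|<\rho$. Therefore $q_{T-s}(v)\le1/\rho$. Let $\rho\uparrow r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower.thm}]
Write $\Lambda_N(t,u)$ for \eqref{Lambda.def} with $p(s,0)=Bu(s)$. By Proposition \ref{test.prop} and Lemma \ref{growth.lem}, it suffices to show that
\begin{equation}\label{generic.eq}
\limsup_{N\to\infty}\ \sup_{t\in I_T}|\Lambda_N(t,u)|^{1/N}\ge\nu(x_0)
\end{equation}
for a residual set of $u$. For fixed $N$ and $u$, the supremum over $t$ is finite by Lemma \ref{persist.lem}. So it is enough to prove that, for each rational $0<q<\nu(x_0)$, the set of $u$ with $\sup_{N,t}q^{-N}|\Lambda_N(t,u)|<\infty$ is meager.

Suppose that it is not. The Banach--Steinhaus theorem then gives $C$ and $k_0$ such that
\begin{equation}\label{BS.eq}
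|\Lambda_N(t,u)|\le Cq^N\|u\|_{C^{k_0}}\qquad\text{for all }N,\ t\in I_T,\ u\in\mathcal U .
\end{equation}
We use this to bound $M_N(x_0)$.

The points $e^{sJ}x_0$, $s\in I_T$, form a bounded set, and $f$ is entire. Hence there is $\sigma_0>0$ such that $\varphi_\sigma(\zeta e^{sJ}x_0)$ is bounded for $\sigma\le\sigma_0$ and $|\zeta|\le2/q$. By Cauchy's estimate, the pairs $(s,\sigma)$ with $\sigma\le\sigma_0$ contribute $O(q^N)$ to $M_N(x_0)$.

Now let $\sigma>\sigma_0$, and put
\[
t=s+\sigma,\qquad Y(s')=(D\varphi_{t-s'})^{[N]}(e^{s'J}x_0)B .
\]
Fix $\delta>0$, and choose $k\ge1$ with $e^{-\delta k}C_0\le q$. Take a real $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$ and $\int\tau^j\chi(\tau)\,d\tau=0$ for $1\le j<k$. For a coordinate vector $\mathbf e$ of $\R^m$, apply \eqref{BS.eq} to
\[
u(s')=h^{-1}\chi\big((s'-s)/h\big)\,\mathbf e,\qquad h=e^{-\delta N}.
\]
For large $N$ we have $h\le\sigma_0$, so $u$ is supported in $[s,t]$. Taylor's formula and \eqref{crude.eq} give
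\[
\Lambda_N(t,u)=Y(s)\mathbf e+O(h^kC_0^N)=Y(s)\mathbf e+O(q^N),
\]
while $\|u\|_{C^{k_0}}=O(h^{-k_0-1})$. All constants are independent of $s,\sigma$ and $N$.

Thus $M_N(x_0)=O\big(q^Ne^{\delta(k_0+1)N}\big)$. Since $\delta$ is arbitrary, $\nu(x_0)\le q$, which is a contradiction. This proves \eqref{generic.eq} and the theorem.
\end{proof}

\end{document}
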